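# A square-root law for the training time of wide critical sigmoidal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal linear networks learn in a number of steps independent of their depth $L$. For orthogonal tanh networks, Pennington, Schoenholz and Ganguli observed a training time of order $\sqrt L$, an optimal learning rate of order $1/L$, and an optimal pre-activation variance $q^*$ that is small but nonzero. We prove all three scalings, with $q^*$ tuned to the depth, for the squared test error of SGD in the infinite-width limit. The network is initialized on a bounded part of the critical line, and inputs enter at the scale of $q^*$. For the lower bound it suffices that their directions have a bounded density in dimension at least six.

For every target outside an explicit class, reaching a sufficiently small error takes $\Omega(q^*L+1/q^*)$ steps at any constant learning rate. Conversely, $O(\sqrt L)$ steps suffice when $q^*\asymp L^{-1/2}$. The optimal order is thus attainable exactly when the Jacobian spectrum has variance of order one. The excluded targets, scale-invariant functions and certain rescaled linear ones, can be learned in $O(1)$ steps. We also compute the limiting learning curve. With orthogonal weights, gradient descent on the linearized network follows this curve at every width $N\ge L^{1/2+\delta}$. On a fixed finite data set, the network itself follows it at width polynomial in $L$.

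## 1 Introduction

A network has dynamical isometry when the singular values of its input-output Jacobian concentrate near one. In linear networks this property makes learning times independent of depth [2], at a width that is also independent of depth [3]. Building on the theory of signal propagation [4, 5], Pennington, Schoenholz and Ganguli [1] showed that orthogonal sigmoidal networks can achieve it by taking $q^*$ small. For smooth sigmoids the relevant scale is $q^*\asymp L^{-1/2}$ [6].

Their experiments did not reproduce the linear theory. Training time grew like $\sqrt L$, and the most isometric initialization was not the fastest. We know of no earlier derivation of these observations.

Wide networks train according to their tangent kernel [7, 8], also for orthogonal weights [9]. At a fixed critical point this kernel degenerates with depth [10, 11]. Weakening the nonlinearity as depth grows prevents correlations from collapsing [12, 13, 14], and the endpoint $q^*=0$ is studied in [17]. Expansions in $1/N$ indicate that orthogonal weights suppress finite-width fluctuations [15, 16]. These works do not determine the best training time at a given depth.

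Three questions therefore remain. How fast can a critical sigmoidal network learn once $q^*$ and the learning rate are tuned? Is dynamical isometry needed to attain that speed? What does orthogonality contribute? We answer the first two at infinite width, for square loss and inputs at the fixed-point scale, under a dimension condition on the data. For the third, we show that the orthogonal tangent kernel retains the relevant structure at depths almost quadratic in the width. Proofs are in the supplemental material.

## 2 Theoretical Results

### 2.1 Problem setup

Let $\phi$ be odd, bounded and smooth, with bounded derivatives, and suppose
$$\phi'(0)=1,\qquad \phi'''(0)=-2,\qquad \phi''<0\ \text{ on }(0,\infty).$$
Examples are tanh, arctan and a rescaled error function.

Write inputs as $x=ru\in\mathbb R^d$, with $|u|=1$ and $r^2$ in a fixed compact interval $\mathcal I\subset(0,\infty)$ containing 1. They have law $\mu$, and the target is $y\in L^2(\mu)$. Abbreviating $q=q^*$, the network is
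$$\mathbf h^0=\sqrt{Nq}\,\mathbf O^0(x,0),\qquad \mathbf h^l=\mathbf W^l\phi(\mathbf h^{l-1})+\mathbf b^l,\qquad f(x)=q^{-1/2}\langle\mathbf a,\mathbf h^L\rangle. \tag{1}$$
Initially $\mathbf W^l=\sigma_w\mathbf O^l$. The $\mathbf O^l$ are Haar orthogonal $N\times N$ matrices, $\mathbf b^l\sim\mathcal N(0,\sigma_b^2\mathbf I)$ and $\mathbf a\sim\mathcal N(0,\mathbf I/N)$, all independent.

We train $\mathbf W^1,\dots,\mathbf W^L$ by SGD on $\frac12(f-y)^2$, with step size $\eta\sigma_w^2/N$ and $B$ fresh samples per step. The case $B=\infty$ is gradient descent.

### 2.2 Review of signal propagation and the tangent kernel

With $Z$ standard normal, the critical line [4, 5] is parametrized by
$$\sigma_w^{-2}=\mathbb E\,\phi'(\sqrt qZ)^2,\qquad \sigma_b^2=q-\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2. \tag{2}$$
We assume (2) throughout, with $0<q\le Q$ for an arbitrary fixed $Q$. Put $\psi(t)=\sigma_w\phi(\sqrt q\,t)/\sqrt q$ and $\beta=\sigma_b^2/q$. The covariance and the tangent kernel start at $k_0(x,x')=\langle x,x'\rangle$ and $\Theta_0=0$, and obey
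$$k_{l+1}=\beta+\mathbb E\,\psi(Z_l)\psi(Z_l'),\qquad \Theta_{l+1}=\mathbb E[\psi'(Z_l)\psi'(Z_l')]\,\Theta_l+k_{l+1}-\beta. \tag{3}$$
Here $(Z_l,Z_l')$ is centered Gaussian with the covariance that $k_l$ assigns to $(x,x')$. The S-transform calculation of [1, 6] gives the variance of the limiting Jacobian spectrum,
$$\sigma^2_{JJ^T}=L\operatorname{Var}\big(\psi'(Z)^2\big)\asymp q^2L,\qquad \sigma^2_{JJ^T}\sim8q^2L\ \text{ as }q\to0. \tag{4}$$

As $N\to\infty$ with everything else fixed, the outputs converge in distribution to the process
$$f_{t+1}=f_t-\frac\eta B\sum_{j=1}^B\Theta_L(\cdot,x_{t,j})\big(f_t-y\big)(x_{t,j}), \tag{5}$$
where $f_0$ is centered Gaussian with covariance $k_L$. This is the limit of [7–9], and Section S5 verifies it for our model. For this process define
$$\mathcal E(t)=\mathbb E\|f_t-y\|^2_{L^2(\mu)},\qquad \tau=\min\{t:\mathcal E(t)\le\varepsilon\}.$$

### 2.3 The square-root law

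For the lower bound we assume
$$\sup_{|u|=1}\int\big(1-|\langle u,u'\rangle|\big)^{-2}\,d\mu(x')<\infty. \tag{6}$$
This holds if $d\ge6$ and the direction of the input has a bounded density.

Let $\mathcal A\subset L^2(\mu)$ be the subspace of functions of $u$ alone, and let $\Pi$ be the projection onto $\mathcal A^\perp$. The solution of $\dot v=2v(1-v)$ started at $r^2$ is
$$\bar v_s(r)=\big(1+(r^{-2}-1)e^{-2s}\big)^{-1}.$$
Let $\mathcal F$ be the union of $\mathcal A$ and the functions $\sqrt{\bar v_s(r)}\,\ell(u)$, with $s\ge0$ and $\ell$ linear. It is closed, since $\ell$ ranges over a finite-dimensional space and $\bar v_s\to1$ as $s\to\infty$.

**Result 1.**

*(a) Assume (6) and $y\notin\mathcal F$. There are constants $\varepsilon_0,L_0,\gamma,C>0$ with the following property. For all $\varepsilon\le\varepsilon_0$, $L\ge L_0$, $q\le Q$, $\eta>0$ and $B$ such that $\tau<\infty$,*
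$$\eta\le\frac CL,\qquad \eta\tau\ge\gamma\Big(q+\frac1{qL}\Big),\qquad\text{and hence}\qquad \tau\ge\frac\gamma C\Big(qL+\frac1q\Big). \tag{7}$$

*(b) Let $q\sqrt L\to\theta\in(0,\infty)$ and $\eta=\bar\eta/L$ with $0<\bar\eta<1$. For every $\mu$, $y$ and $\varepsilon>0$ we have $\tau=O(\sqrt L)$, uniformly in $B$.*

*(c) For every $\mu$, $y\in\mathcal F$ and $\varepsilon>0$, suitable $q$ and $\eta$ give $\tau=O(1)$.*

By (4), the last inequality in (7) reads
$$\tau\ \gtrsim\ \sqrt L\,\big(\sigma_{JJ^T}+\sigma_{JJ^T}^{-1}\big).$$
In the setting of (a), the optimal training time therefore has order $\sqrt L$. Every choice attaining this order has $\eta\asymp1/L$ and $\sigma_{JJ^T}\asymp1$.

The mechanism is the following. A sigmoidal layer restores the norm of its input toward the fixed point at rate $q$, but it changes correlations only at rate $q^2$. The input norm is erased after about $1/q$ layers and leaves a trace of size $q$ in the correlations. Learning from this trace takes at least $1/q$ steps. Once $q^2L$ exceeds one, correlations collapse and the cost is multiplied by $q^2L$. The two costs balance at $q\asymp L^{-1/2}$.

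### 2.4 Collapse of the learning curves

Let $\rho_s(c)$ solve $\dot\rho=\frac23\theta^2(\rho^3-3\rho+2)$ with $\rho_0=c$. With a prime denoting the derivative in the initial condition, set
$$\Lambda(c)=\int_0^1\rho_s(c)\,\rho_{1-s}'(\rho_s(c))\,ds.$$
Write $c=\langle u,u'\rangle$, $\bar v_s=\bar v_s(r)$ and $\bar v_s'=\bar v_s(r')$. Let $\Gamma$ be the integral operator on $L^2(\mu)$ with kernel
$$\theta\,\Lambda'(c)\int_0^\infty\Big[\tfrac43\big(\bar v_s^{-1/2}-1\big)\big(\bar v_s'^{-1/2}-1\big)+\tfrac23(\bar v_s-1)(\bar v_s'-1)c^3\Big]ds, \tag{8}$$
and put $\mathcal K=\Pi\Gamma\Pi$. None of these objects depends on the choice of sigmoid.

**Result 2.** *The operator $\mathcal K$ is positive and injective on $\mathcal A^\perp$. In the setting of Result 1(b), if $B/\log L\to\infty$, then for every $s>0$,*
$$\mathcal E(\lfloor s\sqrt L\rfloor)\longrightarrow\big\|e^{-\bar\eta s\mathcal K}\,\Pi y\big\|^2. \tag{9}$$
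*For $0<\varepsilon<\|\Pi y\|^2$ we have $\tau/\sqrt L\to s_\varepsilon/\bar\eta$, where $s_\varepsilon>0$ is the unique solution of $\|e^{-s_\varepsilon\mathcal K}\Pi y\|^2=\varepsilon$.*

The network first learns the best predictor based on the input's direction. It then learns the remainder on the time scale $\sqrt L$.

### 2.5 Orthogonal weights at finite width

The kernel (3) is the same for Gaussian weights, so Results 1 and 2 do not distinguish the two ensembles. Orthogonality enters in our finite-width estimates. By the *tangent model* we mean the first-order expansion of (1) in the weights around their initial values.

**Result 3.** *Fix $\delta,s>0$ and take $q,\eta$ as in Result 1(b). Run $\lfloor s\sqrt L\rfloor$ steps of gradient descent, and let $L\to\infty$.*

*(a) If $N\ge L^{1/2+\delta}$, the squared error of the tangent model converges in probability to the right side of (9).*

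*(b) There is an absolute constant $C_0$ such that, if $\mu$ has finite support and $N\ge L^{C_0}$, the same holds for the network (1) itself.*

Part (a) permits $L/N\to\infty$. For Gaussian ReLU networks, by comparison, the relative variance of the tangent kernel grows exponentially in $L/N$ [19].

## 3 Comparison with experiments

Figure 5(a) of [1] shows training times collapsing when $\tau/\sqrt L$ is plotted against $\eta L$. Result 2 proves a collapse in these variables. The main experiment there has $L=200$ and $q^*\approx0.025$, so $8q^2L\approx1$, inside the window singled out by Result 1.

There are two differences. The collapse in [1] was measured at fixed $q^*$, whereas (7) forces at least linear growth at fixed $q^*$ for large depth. Those experiments also measured classification accuracy at finite width. We do not claim that the mechanism identified here caused their particular curves.

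## 4 Discussion

In the infinite-width model, under (6), the tuned training time at small error is either bounded or of order $\sqrt L$, depending on whether the target lies in $\mathcal F$. In the second case the Jacobian spectrum must neither spread indefinitely nor concentrate at a point. The same argument shows that the critical ReLU kernel needs $\Omega(L)$ steps for every target not proportional to $|x|$ (Example 1).

The lower bound depends on how inputs enter the network, and this suggests a remedy. Appending a constant coordinate, as in the input normalization of [12], makes the direction determine the input. Every target then lies in $\mathcal A$, and Result 1(c) gives a depth-independent training time. The same applies to a finite training set with distinct directions, although the time may depend on that set.

We have not treated off-critical initializations, varying learning rates, or feature learning. We also do not know whether the nonlinear network follows (9) at all the widths allowed in Result 3(a).

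---

# Supplemental Material

The positive constants $C,\gamma$ may change from line to line. They do not depend on $q$, $L$ or $N$. We write $K$ and $\Sigma$ for the positive operators on $L^2(\mu)$ with kernels $\Theta_L$ and $k_L$.

## S1 One layer

Taylor's theorem gives $\sigma_w=1+q+O(q^2)$ and $\psi(t)=t+q\,p_q(t)$, where
$$p_0(t)=t-t^3/3,\qquad |p_q^{(j)}(t)-p_0^{(j)}(t)|\le C_j\,q\,(1+|t|^5).$$
For $j\ge1$, let $\psi_j(v)$ be the coefficients of $\psi(\sqrt v\,\cdot)$ in the orthonormal Hermite basis. Criticality says $\sum_{j\ge1}j\psi_j(1)^2=1$, so $\beta=\sum_{j\ge3}(j-1)\psi_j(1)^2>0$. Put $\psi_0=\sqrt\beta$ and
$$V(v)=\sum_{j\ge0}\psi_j(v)^2,\qquad a_j=\psi_j/\sqrt V,\qquad R_{v,v'}(c)=\sum_{j\ge0}a_j(v)a_j(v')c^j.$$

Let $v_l=k_l(x,x)$ and $v_l'=k_l(x',x')$. Define $c_l$ and $T_l$ by $k_l=\sqrt{v_lv_l'}\,c_l$ and $\Theta_l=\sqrt{v_lv_l'}\,T_l$, and write $R_l=R_{v_l,v_l'}$. Mehler's formula turns (3) into
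$$v_{l+1}=V(v_l),\qquad c_{l+1}=R_l(c_l),\qquad T_{l+1}=R_l'(c_l)T_l+R_l(c_l)-R_l(0), \tag{S1}$$
with $c_0=c=\langle u,u'\rangle$.

**Lemma 1.**

*(a) $V$ preserves $\mathcal I$, and $|V(v)-1|\le(1-\gamma q)|v-1|$ there. Moreover $V(v)=v+2qv(1-v)+O(q^2)$ in every $C^m(\mathcal I)$.*

*(b) $R_{v,v'}(c)=c+q^2H_q(v,v',c)$. In every $C^m(\mathcal I^2\times[-1,1])$, the function $H_q$ is bounded and converges as $q\to0$ to*
$$H_0=\frac4{3\sqrt{vv'}}+\frac23vv'c^3-\frac c3\Big(\frac2v+\frac2{v'}+v^2+v'^2\Big).$$

*(c) The map $R=R_{1,1}$ has nonnegative coefficients, $R(1)=R'(1)=1$, and $R'(0)\ge e^{-Cq^2}$. On $[-1,1]$ it satisfies $R(c)-c\ge\gamma q^2(1-c)^2$.*

*Proof.* (a) The expansion follows from that of $\psi$. The map $V$ is increasing and fixes 1. With $t=\sqrt vZ$,
$$v^2\,(V(v)/v)'=-\beta+\mathbb E\big[\psi(t)(t\psi'(t)-\psi(t))\big].$$
This is negative by concavity, and after division by $q$ it tends to $-2v^2$ as $q\to0$. Compactness gives $(V/v)'\le-\gamma q$. Hence $V(v)$ lies between $v$ and 1, at distance at least $\gamma q|v-1|$ from $v$.

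(b) For $j\ge2$, $\psi_j/q$ is a Hermite coefficient of $p_q(\sqrt v\,\cdot)$. By Gaussian integration by parts, these coefficients and their $v$-derivatives decay faster than any power of $j$, uniformly in $q$. As $q\to0$ only $\psi_3/q\to-\sqrt{2/3}\,v^{3/2}$ survives, so $\beta/q^2\to4/3$. The coefficient $a_1$ is positive and tends to 1, so it is bounded below. Substituting $a_1=(1-\sum_{j\ne1}a_j^2)^{1/2}$ proves (b), and also the bound on $R'(0)=a_1(1)^2$.

(c) At $v=1$ we have $\sum a_j^2=\sum ja_j^2=1$. Therefore
$$R(c)-c=(1-c)\sum_{j\ge3}a_j^2\sum_{i<j}(1-c^i)\ge(1-c)^2\sum_{j\ge3}a_j^2.$$
The last sum is positive and asymptotic to $\frac23q^2$, so it is at least $\gamma q^2$. ∎

## S2 Many layers

Write $R^m$ for the $m$-th iterate of $R$. By Lemma 1(c), each iteration increases $1/(1-c)$ by at least $\gamma q^2$. Thus
$$1-R^m(c)\le C/(q^2m). \tag{S2}$$
For inputs of norm one, $T_m$ equals
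$$S_m(c)=\sum_{j=1}^m\big(R^j(c)-\beta\big)\,(R^{m-j})'(R^j(c)).$$
Both $R^m$ and $S_m$ have nonnegative Taylor coefficients.

**Lemma 2.** *On $[-1,1]$ we have $|(R^m)'|\le1$ and*
$$|(R^m)''(c)|\le\min\Big\{Cq^2m,\frac1{1-|c|}\Big\},\qquad |S_m'(c)|\le C\min\Big\{m+q^2m^2,\frac1{q^2(1-|c|)^2}\Big\}.$$

*Proof.* It suffices to take $c\ge0$. Evaluating at $c=1$, where $(R^m)'=1$ and $(R^m)''=mR''(1)$, gives the bounds that do not involve $c$. Convexity of $(R^m)'$ gives $(1-c)(R^m)''(c)\le1$.

Separating the first term of $S_{m+1}$ yields
$$S_{m+1}(c)=(R(c)-\beta)(R^m)'(R(c))+S_m(R(c)). \tag{S3}$$
Together with (S1), this gives $S_m(R(c))\le S_{m+1}(c)\le S_m(c)+1$. By convexity, $S_m'(c)\le1/(R(c)-c)$. Now apply Lemma 1(c). ∎

**Lemma 3.**

*(a) $|T_l|\le Cl$, $\ |T_L-Lc|\le Cq^2L^2$, and $|c_n-R^{n-l}(c_l)|\le Cqe^{-\gamma ql}$ for $n\ge l$.*

*(b) $|T_L-S_L(c)|\le Cq^{-1}(1-|c|)^{-2}$. If $q^2L\le M$, then also $|T_L-S_L(c)|\le C_M\,qL$.*

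*(c) If $q\sqrt L\to\theta\in(0,\infty)$, then uniformly in $x,x'$ we have $k_L\to\rho_1(c)$, $\ S_L(c)/L\to\Lambda(c)$, and*
$$\frac{\Theta_L-S_L(c)}{\sqrt L}\to E(x,x'):=\theta\Lambda'(c)\int_0^\infty\big[H_0(\bar v_s,\bar v_s',c)-H_0(1,1,c)\big]\,ds.$$

*Proof.* Put $e_l=|v_l-1|+|v_l'-1|$. By Lemma 1, $e_l\le Ce^{-\gamma ql}$ and $\|R_l-R\|_{C^1}\le Cq^2e_l$.

(a) We have $|R_l'|\le1+Cq^2e_l$ and $\sum_lq^2e_l\le Cq$, so (S1) gives $|T_l|\le Cl$. Lemma 1(b) then gives $T_{l+1}-T_l=c+O(q^2(l+1))$. The third bound follows by summing the errors $R_j-R$ over $j\ge l$, since $R$ is 1-Lipschitz.

(b) Define
$$U_l=(R^{L-l})'(c_l)\,T_l+S_{L-l}(c_l),$$
so that $U_0=S_L(c)$ and $U_L=T_L$. By (S3) and the chain rule, a step of (S1) with $R$ in place of $R_l$ would leave $U_l$ unchanged. The mean value theorem therefore gives, with $m=L-l-1$,
$$U_{l+1}-U_l=S_m'(\xi_l)\,(R_l-R)(c_l)+O\Big(q^2e_l(l+1)\big(1+|(R^m)''(\xi_l')|\big)\Big). \tag{S4}$$
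Here $\xi_l,\xi_l'$ lie between $R_l(c_l)$ and $R(c_l)$. If $q^2L\le M$, Lemma 2 bounds (S4) by $C_Mq^2e_lL$. Summing proves the second claim.

For the first claim, let $\delta_l=1-|c_l|$ and $\pi_j=\frac12(a_j(v_l)^2+a_j(v_l')^2)$. The number $\chi=\sum j\pi_j$ is bounded below and equals $1+O(q^2e_l)$. Also $\sum j(j-1)\pi_j\le Cq^2$. Using Cauchy–Schwarz in the last step,
$$\delta_{l+1}\ge\sum_{j\ge1}\pi_j\big(1-(1-\delta_l)^j\big)\ge\sum_{j\ge1}\frac{j\pi_j\delta_l}{1+(j-1)\delta_l}\ge\frac{\chi^2\delta_l}{\chi+Cq^2\delta_l}.$$
Thus $\delta_{l+1}^{-1}\le(1+Cq^2e_l)\delta_l^{-1}+Cq^2$, and the same bound holds for $(1-|R(c_l)|)^{-1}$. Consequently $(1-|\xi_l|)^{-1}$ and $(1-|\xi_l'|)^{-1}$ are at most $C(1+q^2l)/\delta_0$. Lemma 2 and (S4) now give
$$|T_L-S_L(c)|\le C\delta_0^{-2}\sum_{l\ge0}e^{-\gamma ql}(1+q^2l)^2\le Cq^{-1}\delta_0^{-2}.$$

(c) By Lemma 1, the iterations of $R$ and $V$ are consistent Euler schemes for $\rho$ and $\bar v$. Hence $R^{\lfloor sL\rfloor}\to\rho_s$ in $C^2[-1,1]$, uniformly for $s\in[0,1]$, and $v_{\lfloor s/q\rfloor}\to\bar v_s$ locally uniformly in $s$. The first statement gives $S_m/L\to\Lambda$ in $C^1$ whenever $m/L\to1$. With (a), it also gives $k_L\to\rho_1$.

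The error terms in (S4) sum to $O(1)$. For bounded $s=ql$ we have $c_l,\xi_l\to c$, and the main term divided by $q\sqrt L$ tends to
$$\theta\Lambda'(c)\big[H_0(\bar v_s,\bar v_s',c)-H_0(1,1,c)\big].$$
This quotient is dominated by $Ce^{-\gamma s}$, so the Riemann sum converges. Finally $\Theta_L-T_L=O(Le^{-\gamma qL})\to0$. ∎

## S3 Proof of Result 1(a)

Given $f_0$, the mean of $f_t-y$ is $(1-\eta K)^t(f_0-y)$. By Jensen's inequality,
$$\mathcal E(t)\ge\bar{\mathcal E}(t):=\|(1-\eta K)^ty\|^2+\operatorname{tr}\big[(1-\eta K)^{2t}\Sigma\big]. \tag{S5}$$

**The learning rate is at most $C/L$.** We first show that $\operatorname{tr}(K\Sigma)\ge\gamma L$ for large $L$.

Lemma 3(b) and (6) give $\iint|T_L-S_L|\le C\min\{qL,1/q\}\le C\sqrt L$. Moreover $\sup|c_L-R^L(c)|\to0$ uniformly in $q$. For $q\le L^{-1/4}$ this is Lemma 3(a) with $l=0$. For larger $q$, both terms tend to 1, by (S2) and Lemma 3(a) with $l=\lfloor L/2\rfloor$. Hence
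$$\operatorname{tr}(K\Sigma)=\iint v_Lv_L'\,S_L(c)R^L(c)\,d\mu\,d\mu+o(L).$$
Each $\iint v_Lv_L'c^j=\|\int v_Lu^{\otimes j}d\mu\|^2$ is nonnegative. It is bounded below for $j=0$ and, by taking a trace, for $j=2$. So it suffices to show that one of these two coefficients of $S_LR^L$ is at least $\gamma L$.

Fix a large constant $M$.

- If $q^2L\le M$, the coefficient of $c^2$ is at least $S_L'(0)(R^L)'(0)\ge LR'(0)^{2L}\ge Le^{-CM}$.
- If $q^2L>M$, then (S2) gives $R^j(0)\ge\frac12$ and $R'(R^j(0))\ge1-C/L$ for $j\ge L/2$. For these $j$ we also have $R^{j+1}(0)-\beta\ge R'(0)/2$. Thus $S_L(0)R^L(0)\ge\gamma L$.

Every eigenvalue $\lambda$ of $K$ satisfies $\lambda\le2/\eta+\|K\|(1-\eta\lambda)^{2t}$, and $\|K\|\le CL$. Taking the trace against $\Sigma$ gives
$$\gamma L\le C/\eta+CL\,\mathcal E(t).$$
For small $\varepsilon_0$, the condition $\mathcal E(\tau)\le\varepsilon_0$ forces $\eta\le C/L$.

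**A slow direction.** Let $D=\operatorname{dist}(y,\mathcal F)>0$. We construct a unit vector $g$ with
$$\langle g,y\rangle\ge D/2,\qquad\langle g,Kg\rangle\le C\min\{qL,1/q\}. \tag{S6}$$
Fix another large constant $M$.

Suppose $qL\ge M$. Then $\|v_L-1\|_\infty\le Ce^{-\gamma M}$, so $y$ has distance at least $D/2$ from $\sqrt{v_L}\,\mathcal A$. Let $g$ be the normalized component of $y$ orthogonal to this subspace. The kernel $\sqrt{v_Lv_L'}\,S_L(c)$ annihilates $g$. Lemma 3(b), condition (6) and the Schur test give (S6).

Suppose $qL<M$. Then $v_L=\bar v_{qL}+O(q)$, so for large $L$ the target has distance at least $D/2$ from $\{\sqrt{v_L}\,\ell(u):\ell\text{ linear}\}$. Define $g$ using this subspace instead. The kernel $\sqrt{v_Lv_L'}\,Lc$ annihilates $g$, and Lemma 3(a) gives $\langle g,Kg\rangle\le Cq^2L^2\le CMqL$. Since $qL\le1/q$ here, (S6) follows.

**Conclusion.** Take $\varepsilon_0\le D^2/64$. Then $\tau\ge1$, because $\mathcal E(0)\ge\|y\|^2\ge D^2$. Let $P$ be the spectral projection of $K$ onto $[0,1/(2\eta\tau)]$. On this interval $(1-\eta\lambda)^\tau\ge\frac12$, so (S5) gives $\|Py\|\le D/4$. Therefore
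$$D/2\le\langle g,y\rangle\le\|Py\|+\|y\|\,\|(1-P)g\|\le D/4+\|y\|\sqrt{2\eta\tau\langle g,Kg\rangle}.$$
With (S6), this proves (7). ∎

## S4 Proofs of Results 1(b), 1(c) and 2

Let $q\sqrt L\to\theta$. Lemma 3(c) gives the operator decomposition
$$K=LA_L+\sqrt L\,E_L,\qquad \Pi A_L=0,\qquad A_L\to A,\quad E_L\to E\ \text{ in norm}, \tag{S7}$$
where $A$ has kernel $\Lambda(c)$. The kernel $E(x,x')$ differs from (8) by terms that each omit one of $r,r'$. Hence $\Pi E\Pi=\mathcal K$.

**Injectivity.** As in [18], we interpret the correlation map through a branching process. The function $\rho_s$ is the generating function of a population in which each individual, at rate $2\theta^2$, is replaced by zero or three individuals with probabilities $\frac23$ and $\frac13$. Every population size has positive probability at time $s>0$. So all Taylor coefficients of $\rho_s$, $\Lambda$ and $\Lambda'$ are positive.

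If $\langle g,Ag\rangle=0$, it follows that $\int g\,u^{\otimes j}d\mu=0$ for every $j$. Thus $\ker A=\mathcal A^\perp$.

The kernel (8) is a nonnegative mixture of positive semidefinite kernels. If $g\perp\mathcal A$ and $\langle g,\mathcal Kg\rangle=0$, its first term gives
$$\int g\,\Big(\sqrt{1+\lambda(r^{-2}-1)}-1\Big)u^{\otimes j}\,d\mu=0\qquad(0<\lambda\le1,\ j\ge0).$$
Expanding at $\lambda=0$ shows that $g$ is orthogonal to $(r^{-2}-1)^mu^{\otimes j}$ for all $m\ge1$. The case $m=0$ holds because $g\perp\mathcal A$. By Stone–Weierstrass, $g=0$.

**Lemma 4.** *Let positive operators $K$ satisfy (S7), and fix $z\in L^2(\mu)$. The spectral measure of $K/\sqrt L$ at $z$ converges weakly on $[0,\infty]$. Its limit is the spectral measure of $\mathcal K$ at $\Pi z$, plus an atom of mass $\|z-\Pi z\|^2$ at infinity.*

*Proof.* Fix $s>0$ and let $g_L=(1+sK/\sqrt L)^{-1}z$. This sequence is bounded and satisfies
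$$g_L+s\sqrt L\,A_Lg_L+sE_Lg_L=z.$$
Let $g$ be a weak limit point. Dividing by $\sqrt L$ gives $Ag=0$, so $g=\Pi g$. Applying $\Pi$ instead gives $g+s\mathcal Kg=\Pi z$. Therefore $\langle z,g_L\rangle\to\langle\Pi z,(1+s\mathcal K)^{-1}\Pi z\rangle$. The constants and the functions $(1+s\lambda)^{-1}$ span a dense subspace of $C[0,\infty]$, which proves the claim. ∎

The initial function is negligible on this time scale. Indeed, $\Sigma$ converges in norm to an operator $\Sigma_\infty$ with range in $\mathcal A$, and its trace converges too. For positive operators this implies convergence in trace norm. Hence $\operatorname{tr}(F_L\Sigma)\to0$ whenever $0\preceq F_L\preceq1$ and $\langle z,F_Lz\rangle\to0$ for all $z\in\mathcal A$.

Since $\Lambda(1)=1$, we also have $\eta\sup_x\Theta_L(x,x)\le1$ for large $L$. In particular $\eta\|K\|\le1$.

**Proof of Result 1(b).** We use the comparison argument of [20]. Put $w_t=f_t-f_0$, an element of the reproducing kernel Hilbert space $\mathcal H$ of $\Theta_L$. For $w\in\mathcal H$, set $e_t=f_t-y$ and $e=f_0+w-y$. Expanding the square in (5) gives
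$$\|w_{t+1}-w\|_{\mathcal H}^2\le\|w_t-w\|^2_{\mathcal H}-\frac\eta B\sum_j(e_t^2-2e_te)(x_{t,j}).$$
Use $e_t^2-2e_te\ge\frac12e_t^2-2e^2$, sum over $t<T$, and minimize over $w$ given $f_0$. This yields
$$\min_{t<T}\mathcal E(t)\le4\,\mathbb E\min_w\Big(\|e\|^2+\frac{\|w\|^2_{\mathcal H}}{2\eta T}\Big)=4\,\mathbb E\big\langle y-f_0,(1+2\eta TK)^{-1}(y-f_0)\big\rangle. \tag{S8}$$
For $T=\lceil s\sqrt L\rceil$, Lemma 4 shows that the right side tends to $4\langle\Pi y,(1+2\bar\eta s\mathcal K)^{-1}\Pi y\rangle$. By injectivity, this is below $\varepsilon$ for large $s$. ∎

**Proof of Result 1(c).** If $y\in\mathcal A$, keep the same $q$ and $\eta$, and hold $T$ fixed in (S8). Then $K/L\to A$, which is injective on $\mathcal A$. The limiting bound therefore tends to zero as $T\to\infty$.

If $y=\sqrt{\bar v_s}\,\ell(u)$, take $q=s/L+L^{-2}$ and $\eta=\gamma/L$ with $\gamma$ small. By Lemmas 1 and 3(a), both $\Theta_L/L$ and $k_L$ converge uniformly to $\sqrt{\bar v_s\bar v_s'}\,c$. The range of this kernel contains $y$, so the same argument applies. ∎

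**Proof of Result 2.** For $t=\lfloor s\sqrt L\rfloor$, the function $(1-\bar\eta\lambda/\sqrt L)^{2t}$ approaches $e^{-2\bar\eta s\lambda}$ uniformly on $[0,\sqrt L/\bar\eta]$. Lemma 4 therefore proves (9) for $\bar{\mathcal E}$.

It remains to bound the sampling noise, whose increments are martingale differences. We have
$$\eta^2\|(1-\eta K)^m\Theta_L(\cdot,x)\|_{L^2}^2\le\eta\,\Theta_L(x,x)\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2m}\le\frac1{2m+1}.$$
Hence
$$0\le\mathcal E(t)-\bar{\mathcal E}(t)\le\frac1B\sum_{m<t}\frac{\mathcal E(t-1-m)}{2m+1}.$$
When $B/\log L\to\infty$, induction shows that $\mathcal E$ stays bounded for $t=O(\sqrt L)$, so the difference tends to zero. The limit of $\tau/\sqrt L$ follows because $\bar{\mathcal E}$ is nonincreasing and, for $\Pi y\ne0$, the limit curve decreases continuously and strictly to zero. ∎

## S5 Finite width

Assume $q\sqrt L\to\theta$ and $N\ge L^{1/2+\delta}$. Fix $\kappa>0$ so small that $N^{-1/2+\kappa}=o(\sqrt q)$. An event holds *with overwhelming probability* if it fails with probability $O(N^{-p})$ for every $p$.

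Put $\mathbf z^l=(\mathbf O^l)^T\mathbf h^l/\sqrt{Nq}$ and $\Psi(\mathbf z)=\psi(\sqrt N\mathbf z)/\sqrt N$. Then
$$\mathbf z^{l+1}=\Psi(\mathbf O^l\mathbf z^l)+\sqrt\beta\,\mathbf g^l,\qquad f=\langle\boldsymbol\xi,\mathbf z^L\rangle, \tag{S9}$$
where $\mathbf g^l\sim\mathcal N(0,\mathbf I/N)$, $\boldsymbol\xi\sim\mathcal N(0,\mathbf I)$ and the $\mathbf O^l$ are independent. Write
$$\hat k_l=\langle\mathbf z^l(x),\mathbf z^l(x')\rangle,\qquad \hat\Theta=\frac{\sigma_w^2}N\langle\nabla_{\mathbf W}f(x),\nabla_{\mathbf W}f(x')\rangle,\qquad \mathbf J^{n,l}=\frac{\partial\mathbf h^n}{\partial\mathbf h^l}.$$

**Lemma 5.** *For each integer $p\ge1$ and large $L$, $\ \mathbb E\operatorname{tr}\big(\mathbf J^{n,l}(\mathbf J^{n,l})^T\big)^p\le C_pN$, uniformly in $x$ and $l\le n\le L$.*

*Proof.* Let $\mathcal G_n$ be the event that $|\mathbf g^j|\le2$ for all $j<n$. Since $\phi(t)^2\le t^2/(1+\gamma t^2)$, Jensen's inequality gives
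$$|\Psi(\mathbf z)|^2\le\frac{\sigma_w^2|\mathbf z|^2}{1+\gamma q|\mathbf z|^2}.$$
As $\sigma_w-1$ and $\sqrt\beta$ are $O(q)$, induction gives $|\mathbf z^n|\le C$ on $\mathcal G_n$.

Fix $\mathbf z$ with $0<v=|\mathbf z|^2\le C$. Put $\mathbf t=\sqrt N\mathbf O\mathbf z$, $\mathbf D=\operatorname{diag}\psi'(\mathbf t)$ and $\nu=|\Psi(\mathbf O\mathbf z)|^2/v$. By Jensen's inequality and $t/\psi(t)\le1+Cqt^2$,
$$\nu^{-p}\le\sum_i\frac{t_i^2}{Nv}\Big(\frac{t_i}{\psi(t_i)}\Big)^{2p}=1-2pq\Big(1-\sum_i\frac{t_i^4}{3Nv}\Big)+O(q^2).$$
The remainder has this size in every moment. Likewise, for a unit vector $\mathbf e$,
$$|\mathbf D^p\mathbf O\mathbf e|^2=1+2pq\Big(1-\sum_i(\mathbf O\mathbf e)_i^2t_i^2\Big)+O(q^2).$$
The sums on the two right sides have means $\frac N{N+2}v$ and $\frac N{N+2}(v+2\langle\mathbf z,\mathbf e\rangle^2)$. Hence
$$\mathbb E\,\nu^{-p}\le1-2pq(1-v)+Cq^2,\qquad \mathbb E\big[\nu^{-p}\,\mathbf O^T\mathbf D^{2p}\mathbf O\big]\preceq(1+Cq^2)\mathbf I. \tag{S10}$$
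The function $|\mathbf z|^{-2p}$ is superharmonic for $N\ge2p+2$, so averaging over the bias cannot increase it. By the first inequality in (S10), $m_n=\mathbb E[|\mathbf z^n|^{-2p};\mathcal G_n]$ obeys $m_{n+1}\le(1-q)m_n+Cq$ and is bounded.

Let $\mathbf S_n=(\partial\mathbf z^n/\partial\mathbf z^l)(\partial\mathbf z^n/\partial\mathbf z^l)^T$, which has the spectrum of $\mathbf J^{n,l}(\mathbf J^{n,l})^T$. The Lieb–Thirring inequality [21] states that $\operatorname{tr}(\mathbf{DSD})^p\le\operatorname{tr}(\mathbf D^p\mathbf S^p\mathbf D^p)$ for positive semidefinite matrices. With (S10), it shows that
$$\mathbb E\big[|\mathbf z^n|^{-2p}\operatorname{tr}\mathbf S_n^p;\ \mathcal G_n\big]$$
grows by a factor at most $1+Cq^2$ per layer. It starts at $Nm_l$, so $\mathbb E[\operatorname{tr}\mathbf S_n^p;\mathcal G_n]\le CN$. The complement contributes at most $N\sigma_w^{2pL}Le^{-\gamma N}=o(1)$, because $\sigma_w^L\le e^{C\sqrt L}$. ∎

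**Lemma 6.** *For each $x,x'$, with overwhelming probability,*
$$\hat k_L=k_L+o(1),\qquad\hat\Theta=\Theta_L+o(L),\qquad \hat\Theta(x,x')-\hat\Theta(u,u')=\Theta_L(x,x')-S_L(c)+o(\sqrt L).$$
*The error bounds and probability bounds are uniform in $x,x'$.*

*Proof.* **Step 1: a forward formula for the kernel.** Replace $\mathbf W^{l+1}$ by $\mathbf W^{l+1}(\mathbf I+\alpha L^{-1/2}\mathbf G^l)$, where the $\mathbf G^l$ have independent $\mathcal N(0,1/N)$ entries. Let $\mathbf w^l=\partial_\alpha\mathbf z^l|_{\alpha=0}$. Then $\mathbf w^L(x)=\mathbf M_x\mathbf G$, where $\mathbf G$ lists the standardized Gaussian entries and $\mathbf M_x$ depends only on the unperturbed hidden layers. Direct calculation gives
$$\frac{\hat\Theta(x,x')}L=\boldsymbol\xi^T\mathbf M_x\mathbf M_{x'}^T\boldsymbol\xi,\qquad \|\mathbf M_x\|^2\le\frac1N\max_l|\Psi(\mathbf O^{l-1}\mathbf z^{l-1})|^2\,\|\mathbf J^{L,l}\|^2. \tag{S11}$$

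Propagate two inputs with parameters $\alpha,\alpha'$ and the same $\mathbf G^l$. At infinite width their Gram triple $Y=(v,v',k)$ follows a map $F$ given by
$$k_+=\beta+(1+\alpha\alpha'/L)\,\mathbb E\,\psi(Z_l)\psi(Z_l'),$$
and similarly for $v,v'$. Comparison with (3) shows that $\partial_\alpha\partial_{\alpha'}k_n=\Theta_n/L$ at zero. At finite width the same derivative of $\hat k_n$ is $\langle\mathbf w^n(x),\mathbf w^n(x')\rangle$.

**Step 2: one layer.** Choose a compact interval $\mathcal I'\subset(0,\infty)$ whose interior contains $\mathcal I$. We call a random smooth function of $(\mathbf z,\mathbf z',\alpha,\alpha')$ $\mathcal O(b)$ if it and its derivatives of each fixed order have all $L^p$ norms $O(b)$. Derivatives are taken along deterministic unit vectors, at deterministic points with $|\mathbf z|^2,|\mathbf z'|^2\in\mathcal I'$ and $\alpha=\alpha'=0$.

A perturbed layer is $\mathbf z_+=\mathbf O\mathbf z+q\mathbf X$, where
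$$\mathbf X=N^{-1/2}p_q(\sqrt N\mathbf O\mathbf z)+\frac{\sqrt\beta}q\,\mathbf g+\frac\alpha{q\sqrt L}\,\mathbf G^l\Psi(\mathbf O\mathbf z).$$
Because $\mathbf O$ is orthogonal, the leading term of the new inner product has no fluctuations:
$$\langle\mathbf z_+,\mathbf z_+'\rangle=\langle\mathbf z,\mathbf z'\rangle+q\langle\mathbf X,\mathbf O\mathbf z'\rangle+q\langle\mathbf O\mathbf z,\mathbf X'\rangle+q^2\langle\mathbf X,\mathbf X'\rangle.$$
Each of the other three inner products differs from its infinite-width value by $\mathcal O(N^{-1/2})$. To see this, note that any given derivative involves $\mathbf O$ only on a subspace of bounded dimension. On that subspace $\sqrt N\mathbf O$ has the law of $\mathbf Z(\mathbf Z^T\mathbf Z/N)^{-1/2}$, with $\mathbf Z$ a standard Gaussian matrix. The second factor is $\mathbf I+O(N^{-1/2})$ in every $L^p$. After removing it, we are left with averages of independent polynomially bounded functions of Gaussians, and with linear or quadratic forms in $\mathbf g$ and $\mathbf G^l$. All of these fluctuate by $O(N^{-1/2})$ in $L^p$.

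Rotation invariance makes $\mathbb E\,\mathbf O^T\mathbf X$ parallel to $\mathbf z$, and its infinite-width counterpart is parallel to $\mathbf z$ too. We obtain
$$Y_+=F(Y)+q\Delta_1+q^2\Delta_2,\qquad \mathbb E\Delta_1=b\,(2v,0,k)+b'\,(0,2v',k), \tag{S12}$$
where $\Delta_1,\Delta_2,b,b'$ are $\mathcal O(N^{-1/2})$.

**Step 3: propagation of one error.** Let $\Phi_m$ be the third component of $F^m$, for $m\le L$. Apply Lemma 1 on an interval larger than $\mathcal I'$. In coordinates $(v,v',c)$, the map $F$ is
$$v_+=v+2qv(1-v)+O(q^2),\qquad c_+=c+O(q^2),$$
with the same error orders for all derivatives. At $\alpha=0$, a product of $m$ consecutive factors $\partial v_+/\partial v$ is at most $Ce^{-\gamma qm}$, because $\sum_lq|v_l-1|\le C$.

Differentiate these recursions and induct on the order of the derivative, using Gronwall's inequality and $q^2L\le C$. All derivatives of $v_m$ and $c_m$ are bounded. Those that include $\partial_v$ are $O(e^{-\gamma qm})$ for $v_m$, and $O(\sum_lq^2e^{-\gamma ql})=O(q)$ for $c_m$. Thus $\Phi_m=\sqrt{v_mv_m'}\,c_m$ has bounded derivatives, and those including $\partial_v$ or $\partial_{v'}$ are $O(q+e^{-\gamma qm})$. Extend $\Phi_m$ to all $Y\in\mathbb R^3$ with bounded derivatives.

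In these coordinates the two vectors in (S12) are $2v\partial_v$ and $2v'\partial_{v'}$. Since $F(Y)-Y=\mathcal O(q)$, Taylor's theorem gives
$$\Xi_m:=\Phi_m(Y_+)-\Phi_m(F(Y))=q\,\nabla\Phi_m(Y)\cdot\Delta_1+\mathcal O(q^2N^{-1/2}).$$
Consequently,
$$\Xi_m=\mathcal O(qN^{-1/2}),\qquad\mathbb E\,\Xi_m=\mathcal O\big(q(q+e^{-\gamma qm})N^{-1/2}\big). \tag{S13}$$

**Step 4: summing the errors.** Let $\omega_l=\sqrt q+e^{-\gamma ql/2}$, and fix a large constant $C_*$. Let $n_*$ be the first layer at which one of the following fails:

- $|\mathbf z^l|^2\in\mathcal I'$ and $|\mathbf w^l|\le C_*$ for each of the inputs $x,u,x',u'$;
- $|\mathbf z^l(x)-\mathbf z^l(u)|+|\mathbf w^l(x)-\mathbf w^l(u)|\le C_*\omega_l$, and likewise for $x',u'$.

For any pair of these inputs and $n\le\min(n_*,L)$, telescoping gives $\hat k_n-k_n=\sum_{l<n}\Xi_{n-l-1}$, with the $l$-th term evaluated at layer $l$. Stop this sum at $n_*$, and consider its value and its derivative $\partial_\alpha\partial_{\alpha'}$ at zero. By (S13) and Burkholder's inequality, both have $L^p$ norm $O(N^{-1/2})$.

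Now replace one input by its direction. Before $n_*$, the two states at layer $l$ are joined by a path of length $O(\omega_l)$ along which $|\mathbf z|^2\in\mathcal I'$. Integrating the derivative bounds (S13) along it, the change in either stopped sum has $L^p$ norm at most
$$\frac C{\sqrt N}\Big[q\Big(\sum_{l<n}\omega_l^2\Big)^{1/2}+\sum_{l<n}q\big(q+e^{-\gamma q(n-l)}\big)\omega_l\Big]\le\frac{C\omega_n}{\sqrt N}.$$
Apply Markov's inequality and a union bound over $n\le L\le N^2$. With overwhelming probability, for all $n\le\min(n_*,L)$, the errors are $o(1)$ and their changes are at most $\omega_nN^{-1/2+\kappa}=o(\omega_n^2)$.

At infinite width, $v_n\in\mathcal I$ and $\Theta_n(x,x)/L\le C$. Lemma 3(a,b) with $c=1$ also shows that the infinite-width values of $|\mathbf z^n(x)-\mathbf z^n(u)|^2$ and $|\mathbf w^n(x)-\mathbf w^n(u)|^2$ are at most
$$(\sqrt{v_n}-1)^2+Cq\le C\omega_n^2.$$
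These constants do not depend on $C_*$. So for large $C_*$ no condition can fail at $n_*\le L$ on the event just described, and $n_*>L$.

Since $\omega_L\le2\sqrt q$, we conclude that $\hat k_L=k_L+o(1)$ and, at layer $L$,
$$\langle\mathbf w(x),\mathbf w(x')\rangle=\frac{\Theta_L(x,x')}L+o(1),\qquad|\mathbf w(x)-\mathbf w(u)|^2\le Cq,$$
$$\langle\mathbf w(x)-\mathbf w(u),\mathbf w(x')\rangle=\frac{\Theta_L(x,x')-\Theta_L(u,x')}L+o(q).$$

**Step 5: the readout.** Given the network, these three quantities are quadratic polynomials in $\mathbf G$. By hypercontractivity and the Paley–Zygmund inequality, such a polynomial exceeds half its $L^2$ norm in absolute value with probability bounded below. The estimates therefore persist, with overwhelming probability, after averaging over $\mathbf G$. They become estimates for
$$\operatorname{tr}\mathbf M_x\mathbf M_{x'}^T,\qquad \|\mathbf M_x-\mathbf M_u\|_F^2,\qquad \operatorname{tr}(\mathbf M_x-\mathbf M_u)\mathbf M_{x'}^T.$$

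Lemma 5 and (S11) give $\|\mathbf M_{x'}\|\le N^{-1/2+\kappa/2}$ with overwhelming probability. With overwhelming probability also, a quadratic form in $\boldsymbol\xi$ differs from its trace by at most $N^{\kappa/2}$ times its Frobenius norm. For $\mathbf M_x\mathbf M_{x'}^T$ this error is $o(1)$. For $(\mathbf M_x-\mathbf M_u)\mathbf M_{x'}^T$ it is at most $C\sqrt q\,N^{-1/2+\kappa}=o(q)$. Replace first $x$ by $u$ and then $x'$ by $u'$. Since $qL=O(\sqrt L)$, the lemma follows. ∎

**Proof of Result 3(a).** By Lemma 5 and boundedness of $\phi$, all moments of $\hat\Theta$ and $\hat k_L$ are polynomially bounded in $N$. So Lemma 6 also holds in mean square, uniformly in the inputs. The operator $\hat K$ with kernel $\hat\Theta$ therefore satisfies (S7) in probability, where $A_L$ now has kernel $\hat\Theta(u,u')/L$. As $\|A\|\le1$, we have $\eta\|\hat K\|\le1$ with probability tending to one.

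The residual after $t=\lfloor s\sqrt L\rfloor$ steps is $(1-\eta\hat K)^t(f_0-y)$. Apply Lemma 4 along almost surely convergent subsequences. It shows that $\|(1-\eta\hat K)^ty\|^2$ tends to the right side of (9), and that $(1-\eta\hat K)^t$ tends to zero on every fixed finite-dimensional subspace of $\mathcal A$.

The covariance of $f_0$ has kernel $\mathbb E\hat k_L$ and converges to $\Sigma_\infty$ in trace norm. Thus $f_0$ is bounded in mean square and lies in such a subspace up to an arbitrarily small mean-square error. Its contribution tends to zero in probability. ∎

The last lemma compares the network with its tangent model. It is deterministic and holds for any $q\le Q$. Let $\mathcal X$ be a finite set containing all training and test inputs, and put $\boldsymbol\delta^l=(\mathbf J^{L,l})^T\mathbf a$. The tangent iterates have the form
$$\mathbf W_0+N^{-1}\sum_{x\in\mathcal X}\zeta_x\nabla f_0(x). \tag{S14}$$

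**Lemma 7.** *Suppose a sufficiently large number $P$ bounds:*

- *$L$, $1/q$, $\eta$, $|\mathcal X|$, $|\mathbf a|$, the number of steps, and $|y|,|f_0|$ on $\mathcal X$;*
- *all $|\zeta_x|$, and the norms of all products of consecutive linear parts of the tangent updates;*
- *all initial values of $\|\mathbf J^{n,l}(x)\|$, $\sqrt N\|\mathbf J^{n,l}(x)\boldsymbol\delta^l(x')\|_\infty$ and $\sqrt N\|(\mathbf W^l)^T\boldsymbol\delta^l(x)\|_\infty$.*

*There is an absolute constant $C$ such that, for $N\ge P^C$, the outputs of the two models differ on $\mathcal X$ by at most $P^CN^{-1/2}$.*

*Proof.* Write $\lesssim$ for inequality up to a fixed power of $P$. Consider the convex set of weights within Frobenius distance $N^{-3/4}$ of a point (S14) with $|\zeta_x|\le P$. On this set $\|\Delta\mathbf W\|\lesssim N^{-1/2}$, and
$$\Delta\mathbf h^n=\sum_{l\le n}\mathbf J^{n,l}\big(\Delta\mathbf W^l\phi(\mathbf h^{l-1})+\mathbf e^l\big),\qquad|\mathbf e^l|\lesssim\|\Delta\mathbf h^{l-1}\|_4^2+N^{-1/2}|\Delta\mathbf h^{l-1}|.$$
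Since $\nabla_{\mathbf W^l}f_0=q^{-1/2}\boldsymbol\delta^l\phi(\mathbf h^{l-1})^T$, the linear contribution of (S14) has sup norm $\lesssim N^{-1/2}$. The Euclidean norm $r_n$ of the remainder satisfies $r_n\lesssim N^{-1/4}+\max_{l<n}r_l^2$. Induction gives $r_n\lesssim N^{-1/4}$. Hence $|\Delta\mathbf h^n|\lesssim1$ and $\|\Delta\mathbf h^n\|_\infty\lesssim N^{-1/4}$.

Each one-layer Jacobian thus moves by $\lesssim N^{-1/4}$, so all partial Jacobians remain bounded by $2P$. In the recursion $\boldsymbol\delta^{l-1}=\phi'(\mathbf h^{l-1})\odot(\mathbf W^l)^T\boldsymbol\delta^l$, each layer introduces an error
$$\lesssim\|\Delta\mathbf W^l\|+|\Delta\mathbf h^{l-1}|\,\|(\mathbf W^l)^T\boldsymbol\delta^l\|_\infty\lesssim N^{-1/2}.$$
It follows that $\|\nabla f-\nabla f_0\|\lesssim1$ throughout the set, whereas $\|\nabla f_0\|\lesssim\sqrt N$. So $f$ differs from its linearization by $\lesssim N^{-1/2}$, and the two updates from the same point differ by $\lesssim N^{-1}$. By induction on the step, the iterates stay within $\lesssim N^{-1}$ of each other and never leave the set. Their outputs differ by $\lesssim N^{-1/2}$. ∎

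**Proof of Result 3(b).** With probability tending to one, the hypotheses of Lemma 7 hold with $P=L^{C}N^\kappa$, for an absolute $C$ and any fixed $\kappa>0$. Lemma 5 bounds the Jacobians. Given the hidden layers, the vectors in the sup norms are linear in the Gaussian vector $\mathbf a$, so a union bound controls them. The tangent updates are contractions because $\eta\|\hat K\|\le1$, and this also bounds the residuals and the $\zeta_x$. Choose $\kappa$ small and $C_0$ large, and apply Result 3(a). ∎

**Verification of (5).** Fix $q,L,\eta$ and the number of steps, and condition on the finitely many samples and a test point. Induction over layers with (S12) gives $\hat k_L\to k_L$ and $\langle\mathbf w^L(x),\mathbf w^L(x')\rangle\to\Theta_L/L$ in probability as $N\to\infty$. Step 5, with the elementary bound $\|\mathbf J^{n,l}\|\le\sigma_w^L$, then gives $\hat\Theta\to\Theta_L$. By (S9), $f_0$ is conditionally Gaussian with covariance $\hat k_L$. The tangent model therefore converges to (5). Lemma 7 with $P=N^\kappa$ transfers this limit to the network. For $B=\infty$, (5) is understood with the batch average replaced by the integral against $\mu$. ∎

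**Example 1.** *Assume (6), and run (5) with the critical ReLU kernels. If $y$ is not a multiple of $|x|$, then $\tau\ge\gamma L$ for all small $\varepsilon$, all large $L$, and every $\eta$ and $B$.*

*Proof.* Here $\beta=0$, $k_L=rr'R^L(c)$ and $\Theta_L=rr'S_L(c)$. The map $R$ has nonnegative coefficients and, for $c=\cos\vartheta$,
$$R(c)-c=(\sin\vartheta-\vartheta\cos\vartheta)/\pi\asymp(1-c)^{3/2},\qquad R'(c)=1-\vartheta/\pi.$$
Thus $1-R^j(0)\le C/j^2$ and $R'(R^j(0))\ge1-C/j$. This gives $S_L(0)R^L(0)\ge\gamma L$, and so $\eta\le C/L$ as in Section S3.

The proof of Lemma 2 gives $|S_L(c)-S_L(0)|\le C(1-|c|)^{-3/2}$. Hence $\langle g,Kg\rangle\le C$ for the normalized component $g$ of $y$ orthogonal to $|x|$. The last step of Section S3 yields $\eta\tau\ge\gamma$. ∎
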